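# Eigenvector centrality for sparse graphons: Rankings survive localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Avella-Medina, Parise, Schaub and Segarra proved that the centralities of a graph sampled from a piecewise Lipschitz graphon approach those of the graphon when the degree scale $d$ grows faster than $\log N$. For eigenvector centrality, convergence in norm stops at degrees of order $\sqrt{\log N/\log\log N}$, where the leading eigenvector localizes on a hub. We show that the graphon centrality function is still recovered below this barrier. After one rescaling, the eigenvector centralities of all but $o(N)$ nodes converge to their graphon values for almost every diverging degree, however slowly it grows, and the fraction of misordered pairs tends to zero. The exceptions are explicit resonances between $N$ and $d$. For primitive graphons, with no smoothness assumption, we obtain a necessary and sufficient condition for this convergence covering all $1\le d\le N$. We also remove the smoothness assumption and the factors $\log N$ from the norm bounds for degree, eigenvector, Katz and PageRank centrality.

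## 1 Introduction

Centrality measures order the nodes of a network by importance. If the network is a noisy sample from a latent model, this order should reflect the model rather than the noise. Avella-Medina, Parise, Schaub and Segarra [1] made this precise by defining degree, eigenvector, Katz and PageRank centrality for graphons. Their main result [1, Theorem 2] concerns a graph with $N$ nodes and degrees of order $d$, sampled from a piecewise Lipschitz graphon. It bounds the $L^2$ error of each centrality by a multiple of $\sqrt{\log(N/\delta)/d}$ plus a discretization term, so it gives convergence when $d\gg\log N$. Sparser graphs and the ordering of the nodes are among the questions left open there.

Related convergence results were obtained for block models in [2] and for continuous graphons at polylogarithmic degree in [3]. The closest work in the sparse regime is that of Cai [4], who locates the breakdown of regression on eigenvector centrality at the order $d\asymp\sqrt{\log N/\log\log N}$. Below this order the largest eigenvalue is determined by the largest degree [5], [6]. For Erdős–Rényi graphs, the eigenvector is then known to localize around one node [7], [8]. Martin, Zhang and Newman [9] argue that localization also destroys the information about the relative importance of the other nodes. More generally, the behavior of rankings by non-local centralities in sparse graphs is raised as an open problem in [10].

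### 1.1 Motivation

A ranking does not depend on how the squared mass of a vector is distributed, so localization alone does not decide whether it is correct. The following heuristic describes what happens instead.

Suppose the eigenvector is localized at a hub $a$. Its entry at a typical node $i$ is a weighted count of the paths from $a$ to $i$, dominated by the shortest ones. These paths are long enough to forget the latent type of $a$. Their expected number is therefore proportional to the graphon eigenvector centrality of $i$.

Each extra step multiplies the expected number of paths by a factor of order $d$. Usually it jumps from nearly zero to a large value, and the count is concentrated. Occasionally it lands near one. The count is then Poisson, and the ranking stays noisy. Similar discreteness effects are known for distances in random graphs [11], [12].

### 1.2 Contributions and article structure

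1) We characterize the degree sequences for which rescaled eigenvector centrality, and the ranking it induces, converge to their graphon counterparts (Theorem 2). This is our main result.

2) We deduce that convergence holds for almost every diverging degree. Below the localization threshold, it can nevertheless be destroyed by changing $d$ by a factor $1+o(1)$ (Corollary 1).

3) As a first step, and with standard tools, we sharpen the norm bounds of [1] for all four centralities (Theorem 1).

Section 2 fixes the model and recalls three published results. Section 3 states the theorems and proves them outside the localized phase. Section 4 treats that phase, and Section 5 concludes. Two auxiliary lemmas are proved in Appendix A.

*Notation:* We write $L=\log N$ and $\|x\|_N^2=N^{-1}\sum_i x_i^2$, while $\|\cdot\|$ is the Euclidean or operator norm. The two largest eigenvalues of a symmetric matrix $A$ are $\lambda(A)$ and $\lambda_2(A)$. Graphs are identified with their adjacency matrices, and $A^{(\mathcal T)}$ is $A$ with the nodes of $\mathcal T$ deleted. Paths are self-avoiding; walks need not be. The letters $c$ and $C$ without superscripts are positive constants independent of $N$. "Whp" means with probability tending to one.

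## 2 Preliminaries

### 2.1 Graphons and centrality measures

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its operator $(\mathbb Wf)(x)=\int W(x,y)f(y)\,dy$ is compact. Let $\lambda_1>0$ be its largest eigenvalue and $\lambda_2\ge0$ the supremum of the remaining eigenvalues, counted with multiplicity.

We use the sampling model of [1] with stochastic latent variables and sparsity parameter $\kappa_N=d/N$, where $1\le d=d_N\le N$. Let $u_1,\dots,u_N$ be independent and uniform on $[0,1]$. Given these, the edges $ij$ are present independently with probabilities $p_{ij}=(d/N)W(u_i,u_j)$.

Let $S$ be the adjacency matrix and $D$ the diagonal matrix of degrees. Put $P=(p_{ij})$, with the convention $p_{ii}=d/N$, and write
$$\lambda=\lambda(S),\qquad \ell=\lambda(P),\qquad f(u)=(f(u_i))_{i\le N}.$$

The centralities are defined as follows, for $0<\alpha<1/\lambda_1$ and $0<\beta<1$. Here $D^\dagger$ is the pseudoinverse.

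| | Graph | Graphon |
|---|---|---|
| Degree | $\hat c^{\rm d}=S\mathbf 1/d$ | $c^{\rm d}=\mathbb W1$ |
| Eigenvector | $S\hat c^{\rm e}=\lambda\hat c^{\rm e}$ | $\mathbb Wc^{\rm e}=\lambda_1c^{\rm e}$ |
| Katz | $\hat c^{\rm k}=\mathbf 1+\alpha S\hat c^{\rm k}/d$ | $c^{\rm k}=1+\alpha\mathbb Wc^{\rm k}$ |
| PageRank | $\hat c^{\rm pr}=(1-\beta)\mathbf 1+\beta SD^\dagger\hat c^{\rm pr}$ | $c^{\rm pr}=1-\beta+\beta\mathbb W(c^{\rm pr}/c^{\rm d})$ |

Both eigenvector centralities are nonnegative, with $\|\hat c^{\rm e}\|_N=\|c^{\rm e}\|_{L^2}=1$.

### 2.2 Results from the literature

We repeatedly use the Chernoff bound $\Pr[X\ge x]\le(e\,\mathbb EX/x)^x$ for a sum $X$ of independent indicators. It is at most $e^{-x}$ when $x\ge8\,\mathbb EX$. We also use the following results.

**(F1)** [13, Theorem 2.1]. The following holds with probability at least $1-1/N$. Let $S'$ be obtained by deleting all edges at any set of at most $10N/d$ nodes, and let $d'$ be its maximum degree. Then $\|S'-P\|\le C(\sqrt d+\sqrt{d'})$.

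**(F2)** [14, Theorem 3.1]. The spectrum of the matrix $(W(u_i,u_j)1_{i\ne j}/N)$ converges almost surely to that of $\mathbb W$, in $\ell^2$ after rearrangement and padding by zeros. In particular, $\ell/d\to\lambda_1$ and $\limsup\lambda_2(P)/d\le\lambda_2$.

**(F3)** [15, Theorem 2]. Let $(I_\gamma)$ be finitely many indicators. Suppose each $I_\gamma$ is independent of the family indexed outside a set $\mathcal N_\gamma\ni\gamma$. Their joint law is within total variation distance $4(b_1+b_2)$ of independent Poisson variables with the same means, where
$$b_1=\sum_\gamma\sum_{\gamma'\in\mathcal N_\gamma}\mathbb EI_\gamma\,\mathbb EI_{\gamma'},\qquad b_2=\sum_\gamma\sum_{\gamma'\in\mathcal N_\gamma\setminus\{\gamma\}}\mathbb E[I_\gamma I_{\gamma'}].$$

## 3 Convergence of centrality measures

**Definition 1 (Localization and resonance parameters).** Set
$$\theta_N=\frac1{\lambda_1d}\sqrt{\frac{2L}{\log L}},\qquad m_k=\frac{2L}{\log L}\cdot\frac{(\lambda_1d)^{k-1}}N,\qquad \chi_N=\inf_{k\ge1}|\log m_k|.$$

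Near the threshold, $\theta_N$ is the ratio of the eigenvalue of the largest hub to the eigenvalue predicted by the graphon. Below the threshold, $m_k$ is the order of the expected number of paths of length $k$ from that hub to a given node. We speak of *resonance* when $\chi_N$ is bounded.

**Theorem 1 (Convergence in norm).** *Let $d\to\infty$, and let $c^\bullet$ be one of the following:*

1) *degree centrality;*
2) *PageRank, with $\inf c^{\rm d}>0$;*
3) *Katz centrality, with $\limsup\theta_N<1/(\alpha\lambda_1)$;*
4) *eigenvector centrality, with $\lambda_1>\lambda_2$ and $\limsup\theta_N<1$.*

*There is a constant $C$ such that, for every $\delta\in(0,1)$ and all sufficiently large $N$, with probability at least $1-\delta$,*
$$\|\hat c^\bullet-c^\bullet(u)\|_N\le C\sqrt{\log(e/\delta)/d}.$$

**Remark 1.** In [1] the nodes are sorted by latent variable, and $\hat c^\bullet$ is compared with $c^\bullet$ as a step function. If $W$ is piecewise Lipschitz with $J$ breakpoints, so is $c^\bullet$. Put $t=N^{-1}+\sqrt{\log(2/\delta)/(2N)}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, passing to step functions adds at most $C(t+\sqrt{Jt})$ to the error, with probability $1-\delta$. We thus recover the bound of [1, Theorem 2, part 3] with every $\log N$ removed.

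To go below the threshold we need a positivity condition and a scale-free notion of error.

**Assumption 1 (Primitive graphon).** For some integer $n_0\ge1$ and some $\eta>0$, the kernel of $\mathbb W^{n_0}$ is at least $\eta$ everywhere.

The case $n_0=1$ is Assumption 3 of [1]. Assumption 1 also covers every connected non-bipartite block model.

**Definition 2 (Rescaled error and ranking error).** Set
$$\mathrm{err}_N=\inf_{t>0}\frac1N\sum_i\min\{1,|t\hat c^{\rm e}_i-c^{\rm e}(u_i)|\},$$
$$\tau_N=\frac1{N^2}\#\{(i,j):c^{\rm e}(u_i)>c^{\rm e}(u_j),\ \hat c^{\rm e}_i\le\hat c^{\rm e}_j\}.$$

**Theorem 2 (Eigenvector centrality at every sparsity).** *Under Assumption 1, the following hold for any sequence $1\le d\le N$.*

1) *$\mathrm{err}_N\to0$ in probability if and only if*
$$d\to\infty\quad\text{and}\quad\min\{(\theta_N-1)_+,\,1/\chi_N\}\to0.\tag{1}$$

2) *Condition (1) implies $\tau_N\to0$ in probability. The converse holds unless $c^{\rm e}$ is almost everywhere constant.*

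3) *If $d\to\infty$ and $\liminf\theta_N>1$, then $\|\hat c^{\rm e}-c^{\rm e}(u)\|_N\to\sqrt2$ in probability.*

Part 3 shows that the constant in case 4 of Theorem 1 is sharp. Below the threshold and away from resonance, $\hat c^{\rm e}$ is asymptotically orthogonal to $c^{\rm e}(u)$. Yet it is asymptotically proportional to $c^{\rm e}(u)$ on all but $o(N)$ coordinates.

**Corollary 1.** *Let Assumption 1 hold, and let $d_0=d_0(N)\to\infty$ with $d_0\le N/e$.*

1) *If $\log d$ is drawn uniformly from $[\log d_0,\log d_0+1]$, then $\mathrm{err}_N\to0$ and $\tau_N\to0$ in probability.*
2) *If $\liminf\theta_N>1$ for the sequence $d_0$, then (1) fails for some sequence $d\sim d_0$.*

*Proof.* For $d_0>L$ we have $\theta_N\to0$, so assume $d_0\le L$. Put $y=\log(\lambda_1d)$, $y_0=\log(\lambda_1d_0)$ and $A=\log(N\log L/(2L))$.

The inequality $\chi_N\le\sqrt{y_0}$ requires $|ky-A|\le\sqrt{y_0}$ for some integer $k$. For $y\in[y_0,y_0+1]$ there are $O(A/y_0^2)$ possible values of $k$. Each confines $y$ to an interval of length $O(y_0^{3/2}/A)$. The event therefore has probability $O(y_0^{-1/2})$. Theorem 2 applies to every sequence of remaining values, hence uniformly over them.

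For part 2, take $y=A/\lfloor A/y_0\rfloor=y_0+o(1)$, which gives $\chi_N=0$. ∎

The proofs of the theorems use two lemmas, proved in Appendix A. The second adapts the star decomposition of [5].

**Lemma 1 (Mean matrix).** *Under Assumption 1, $\lambda_1>\lambda_2$ and $\eta\le c^{\rm e}\le1/\eta$. Let $\phi$ be the Perron vector of $P$, with $\|\phi\|_N=1$. Whp:*

(a) *$\ell=(1+O(N^{-1/3}))\lambda_1d$ and $\max_i|\phi_i-c^{\rm e}(u_i)|=o(1)$.*

(b) *$\eta/2\le N(P^{n_0})_{ij}/d^{n_0}\le1$, and $(P^n)_{ij}=\ell^n\phi_i\phi_jN^{-1}(1+O(e^{-cn}))$ for all $n\ge1$. All other eigenvalues of $P$ have modulus at most $(1-c)\ell$.*

(c) *$\sum_{i\in\mathcal U,j\notin\mathcal U}p_{ij}\ge cd|\mathcal U|$ whenever $|\mathcal U|\le N/2$.*

**Lemma 2 (Sparse graphs).** *Let $W$ be any graphon, and let $d\to\infty$ with $d\le L^{0.6}$. Whp, uniformly in the latent variables:*

(a) *All degrees are at most $(1+o(1))L/\log(L/d)$. Any two nodes have at most two common neighbors. Every connected set $\mathcal U$ satisfies $\sum_{j\in\mathcal U}\deg j\le18d|\mathcal U|+4L$.*

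(b) *The graph $S_0$ obtained by deleting all edges at nodes of degree above $L^{0.7}$ satisfies $\|S_0-P\|\le CL^{0.35}$.*

(c) *For every $x$, the graph $A$ induced by the nodes of degree at most $x$ satisfies*
$$\lambda(A)\le\max\{\ell,\sqrt x\}+CL^{0.35},\qquad\lambda_2(A)\le\max\{\lambda_2(P),\sqrt x\}+CL^{0.35}.$$

*Proof of Theorem 1.* Put $s=\log(e/\delta)$. For bounded $f$, let $r_f=Sf(u)/d-(\mathbb Wf)(u)$.

Given $u_i$, the $i$th entry of $Sf(u)/d$ is a sum of independent terms bounded by $\|f\|_\infty/d$. Its variance is at most $\|f\|_\infty^2/d$ and its mean is $(1-1/N)\mathbb Wf(u_i)$. Bernstein's inequality gives $(\mathbb E|[r_f]_i|^p)^{1/p}\le C\sqrt{p/d}$ for $4\le p\le d$. Take $p=4s$. By the inequalities of Jensen and Markov, with probability at least $1-\delta/4$,
$$\|r_f\|_N\le\Big(\frac1N\sum_i[r_f]_i^4\Big)^{1/4}\le C\sqrt{s/d}.\tag{2}$$

*For degree centrality:* apply (2) with $f=1$.

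*For PageRank:* the function $h=c^{\rm pr}/c^{\rm d}$ is bounded, because $f\mapsto\beta\mathbb Wf/c^{\rm d}$ contracts the supremum norm. Put $g_i=\deg i/d$ and $y_i=g_ih(u_i)$. Then $y_i-c^{\rm pr}(u_i)=[r_1]_ih(u_i)$, and
$$y-\hat c^{\rm pr}=\sum_{n\ge0}\beta^n(SD^\dagger)^nr,\qquad r_i=[r_1]_ih(u_i)-\beta[r_h]_i.$$

By Jensen's inequality, $SD^\dagger$ does not increase the seminorm defined by $\|x\|_*^4=N^{-1}\sum_{g_i>0}x_i^4/g_i^3$. If $x$ vanishes at isolated nodes, Cauchy–Schwarz and (2) give
$$\|x\|_N\le\Big(\frac1N\sum_ig_i^3\Big)^{1/4}\|x\|_*\le C\|x\|_*.$$
Hence $\|y-\hat c^{\rm pr}\|_N\le\|r\|_N+C\|r\|_*$.

Each node has $g_i<\frac12\inf c^{\rm d}$ with probability at most $e^{-cd}$, so whp at most $Nd^{-5}$ nodes do. At these nodes $|r_i|\le C$, and they contribute at most $Cd^{-2}$ to $\|r\|_*^4$. The other nodes are covered by (2).

*For Katz and eigenvector centrality:* we claim that, whp, for bounded $\theta_N$,
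$$\lambda/d\le\lambda_1\max\{1,\theta_N\}+o(1),\qquad\lambda_2(S)/d\le\max\{\lambda_2,\lambda_1\theta_N\}+o(1).\tag{3}$$
For $d\le L^{0.6}$ this follows from Lemma 2 and (F2). Indeed, the maximum degree is at most $(2+o(1))L/\log L$ if $d\le\sqrt L$, and it is $o(d^2)$ otherwise. For $d>L^{0.6}$, all degrees are whp at most $8(d+L)$, so (F1) gives $\|S-P\|=o(d)$.

In case 3, the inverse in
$$\hat c^{\rm k}-c^{\rm k}(u)=\alpha(I-\alpha S/d)^{-1}r_{c^{\rm k}}$$
has bounded norm by (3). Since $c^{\rm k}$ is bounded, (2) applies.

In case 4, $c^{\rm e}$ is bounded and $(S/d-\lambda_1)c^{\rm e}(u)=r_{c^{\rm e}}$. By (3), the component of $c^{\rm e}(u)$ orthogonal to $\hat c^{\rm e}$ has norm at most $C\|r_{c^{\rm e}}\|_N$. Both vectors are nonnegative. Finally, Hoeffding's inequality gives $|\|c^{\rm e}(u)\|_N-1|\le C\sqrt{s/N}$ with probability $1-\delta/4$. ∎

Theorem 2 needs two further cases. In both, Assumption 1 is in force, and we condition on latent variables satisfying Lemma 1.

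**Proposition 1 (Critical window).** *If $\theta_N\to1$, then $\mathrm{err}_N\to0$ in probability.*

*Proof.* The spectral gap of $S$ may close here, so we use positivity instead. By Lemma 2(b) and (3), whp $\|S_0-P\|=o(d)$ and $\lambda\sim\ell$.

By Cayley's formula and Lemma 1(c), the expected number of components with $s\le N/2$ nodes is at most $N(ed)^se^{-cds}$. So whp all such components have $s=O(L/d)$. By the bound on common neighbors, their squared adjacency matrices have row sums at most $3s=o(d^2)$. Thus $\hat c^{\rm e}$ is the Perron vector of a component with more than $N/2$ nodes.

Rescale $\hat c^{\rm e}$ to a vector $v$ whose $\lceil N/2\rceil$th largest entry is $1$. Put $x=\min\{v,5/\eta\}$ and $y=\ell^{-n_0}P^{n_0}x$. Since $\lambda^{n_0}v\ge S_0^{n_0}x$ entrywise,
$$y\le(1+o(1))v+z\quad\text{for a vector }z\text{ with }\|z\|_N=o(1).$$
Some $i$ has $v_i\le1$ and $z_i=o(1)$, hence $y_i\le2$. The entries of $y$ agree up to a factor $2/\eta$ by Lemma 1(b), so $y\le4/\eta$. It follows that $\|(y-x)_+\|_N\to0$.

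On the other hand, $\phi^T(y-x)=0$ and $\phi_i\asymp1$. As $x$ and $y$ are bounded, we get $\|y-x\|_N\to0$. The spectral gap of $P$ now gives $\|x-t\phi\|_N\to0$ for some $t\asymp1$. Moreover, $v_i\ne x_i$ implies $x_i-y_i\ge1/\eta$, which happens at only $o(N)$ nodes. ∎

**Proposition 2 (Localized phase).** *Let $d\to\infty$ and $\liminf\theta_N>1$.*

(a) *$\|\hat c^{\rm e}-c^{\rm e}(u)\|_N\to\sqrt2$ in probability.*

(b) *If $\chi_N\to\infty$, then $\mathrm{err}_N\to0$ in probability.*

(c) *If $\chi_N$ is bounded, then whp $\mathrm{err}_N\ge c$. If in addition $c^{\rm e}$ is not almost everywhere constant, then whp $\tau_N\ge c$.*

Proposition 2 is proved in Section 4.

*Proof of Theorem 2.* Part 3 is Proposition 2(a).

Assume (1). By passing to subsequences, we may suppose that $\theta_N$ converges in $[0,\infty]$. According as the limit is below, equal to or above one, $\mathrm{err}_N\to0$ follows from Theorem 1, Proposition 1 or Proposition 2(b).

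For each $\varepsilon>0$, all but $o(N^2)$ misordered pairs then satisfy $0<c^{\rm e}(u_i)-c^{\rm e}(u_j)<\varepsilon$. The limiting proportion of such pairs tends to zero with $\varepsilon$. Hence $\tau_N\to0$.

If (1) fails, then along a subsequence either Proposition 2(c) applies or $d$ is bounded. In the second case, Chebyshev's inequality shows that a positive fraction of the nodes with types in any given set of positive measure are isolated. These nodes have $\hat c^{\rm e}_i=0$. So $\mathrm{err}_N\ge c$ whp, and $\tau_N\ge c$ whp if $c^{\rm e}$ is nonconstant. ∎

## 4 The localized phase

Throughout this section the hypotheses of Proposition 2 hold. We first isolate one hub. We then expand the eigenvector over paths from that hub and estimate their weights.

### 4.1 The leading hub

Let $H(x)=\sum_i\Pr[\deg i\ge x]$, and let $\Delta$ be the largest integer with $H(\Delta)\ge L$.

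The probability $\Pr[\deg i=k]$ is proportional to the elementary symmetric polynomial $e_k$ of the odds $o_j=p_{ij}/(1-p_{ij})$. We have
$$(e_1-k\max_jo_j)\,e_k\le(k+1)e_{k+1}\le e_1e_k.$$
So the ratio of consecutive probabilities is at most $2d/(k+1)$. By Lemma 1(c), it is at least $cd/(k+1)$ for $k\le L$. Consequently
$$\Delta\sim\frac L{\log(L/d)}\asymp\frac L{\log L},\qquad H(\Delta+5)\to0,\qquad H(\Delta-L^{0.76})\le e^{L^{0.8}},\tag{4}$$
and $\Pr[\deg i\ge0.8\Delta-2]\le N^{-0.8+o(1)}$.

If $d\ge\sqrt L/\log L$, then $\Delta\sim2L/\log L$. Otherwise $d=o(\sqrt\Delta)$. We may therefore fix a constant $q$ with
$$\max\{\sqrt{0.8},\ \limsup\ell/\sqrt\Delta\}<q<1.$$

Call a node a *hub* if its degree is at least $0.8\Delta$, and let $S^\circ$ be the graph with all hubs deleted. Put $\rho=L/(2\log d)$, so that $\rho\ge L/\log L$. The expected number of pairs of hubs within distance $\rho$ is at most
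$$2Nd^\rho N^{-1.6+o(1)}=o(1).\tag{5}$$

Let $\mathcal G$ be the event that the conclusions of Lemma 2 hold, all degrees are at most $\Delta+5$, and distinct hubs are more than $\rho$ apart. It holds whp. On $\mathcal G$ we have $\|S^\circ\|\le q\sqrt\Delta$.

Let $R=\lceil(\log L)^2\rceil$. Then $q^R$ is smaller than every power of $1/L$, while $L^R=\exp(O((\log L)^3))$. The *ball* $\mathcal B_a$ is the graph formed by the edges with an endpoint at distance less than $R$ from $a$. Let $\Gamma_a$ be the set of nodes at distance exactly $R$ from $a$.

As in [7], [8], we compare $\lambda$ with the local eigenvalues $\Lambda_a=\lambda(\mathcal B_a)$. Let $A$ be $\mathcal B_a$ with $a$ deleted, and let $\mathbf s$ be the indicator vector of the neighbors of $a$. Then $\Lambda_a$ is the unique solution $z>\|A\|$ of
$$z^2=F(z):=\sum_{n\ge0}z^{-n}\,\mathbf s^TA^n\mathbf s.\tag{6}$$

Call $a$ a *candidate* if $\Delta-L^{0.76}\le\deg a\le\Delta+5$. Call a candidate *tame* if:

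- $\mathcal B_a$ is a tree in which all nodes other than $a$ have degree at most $L^{0.9}$;
- $c_1\le|\Gamma_a|/(\Delta\ell^{R-1})\le1/c_1$, where $c_1$ is a small constant.

For tame $a$ we have $\|A\|\le2L^{0.45}$, and hence $\Lambda_a\sim\sqrt\Delta$.

**Lemma 3 (Leading hub).** *Fix $K\ge1$. There is a number $x_N\ge\sqrt\Delta$ with the following property. Call $a$ a* leader *if it is tame and $\Lambda_a\ge x_N$. The expected number of leaders is $K+o(1)$. With probability at least $1-1/K-o(1)$, the event*
$$\mathcal G_a=\mathcal G\cap\{0\le\lambda-\Lambda_a\le L^{-10}\}\cap\{\lambda-\lambda(S^{(a)})\ge L^{-3}\}$$
*holds for some leader $a$.*

*Proof. Step 1: candidates are tame.* Condition on the neighbors of a candidate $a$, and explore its ball until a cycle or a degree above $L^{0.9}$ appears. At most $L^R$ nodes are processed. Each causes a stop with probability at most $e^{1-L^{0.9}}+N^{-1/2}$.

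Let $\Phi_t$ be the sum of $\phi$ over the nodes at distance $t$ from $a$. Given the first $t$ layers, $\Phi_{t+1}$ is a sum of independent bounded variables. While these layers have $N^{o(1)}$ nodes, its mean is $(1+O(N^{-1/2}))\ell\Phi_t$. As long as $\Phi_t\ge c\Delta$, a relative deviation above $1/R$ has probability at most $2e^{-c\Delta/R^2}$. Without such deviations, $|\Gamma_a|\asymp\Phi_R\asymp\Delta\ell^{R-1}$.

Thus $a$ fails to be tame with conditional probability at most $e^{-L^{0.85}}$. By (4), the expected number of candidates that are not tame is $o(1)$.

*Step 2: anti-concentration.* Let $I(x)=\sum_a\Pr[a\text{ tame},\ \Lambda_a\ge x]$. We claim that, uniformly in $x$,
$$\sum_a\Pr[a\text{ tame},\ x\le\Lambda_a\le x+L^{-2}]\le4L^{-0.05}I(x)+o(1).\tag{7}$$

Condition again on the neighbors of a candidate $a$. Let $\mathcal E$ be the event on the left of (7), and let $\mathcal U$ be the increasing event $\{\Lambda_a\ge x\}$. Let $M$ count the edges between the neighbors of $a$ and its non-neighbors other than $a$. Its mean $\mu$ is at least $\Delta$.

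On $\mathcal E$, deleting one of these $M$ edges lowers $F(z)$ by at least $z^{-2}$. Take $z=\Lambda_a-L^{-2}$. Since $|F'|\le C\sqrt\Delta$ on $[z,\Lambda_a]$,
$$F(z)-z^2\le C\sqrt\Delta\,L^{-2}<z^{-2}.$$
The deletion therefore brings $\Lambda_a$ below $z\le x$. So on $\mathcal E$ all $M$ edges are pivotal for $\mathcal U$.

The covariance of $1_{\mathcal U}$ with the indicator of an edge $e$ equals $(1-p_e)\Pr[e\text{ is present and pivotal}]$. This is the identity behind the Margulis–Russo formula. Summing over $e$ gives
$$\tfrac12\mathbb E[M1_{\mathcal E}]\le\mathbb E[(M-\mu)1_{\mathcal U}].$$
We have $|M-\mu|\le L^{-0.05}\mu$ outside an event of probability at most $2e^{-cL^{-0.1}\Delta}$. Using Cauchy–Schwarz on that event, we obtain
$$\Pr[\mathcal E]\le4L^{-0.05}\Pr[\mathcal U]+e^{-L^{0.85}}.$$
Summing over candidates, and using (4) and Step 1, proves (7).

*Step 3: leaders exist and are separated.* Since $\Lambda_a\ge\sqrt{\deg a}$, we have $I(\sqrt\Delta)\ge L-o(1)$. Let $x_N$ be the largest $x$ with $I(x)\ge K$. Then $x_N\ge\sqrt\Delta$, and $I(x_N)=K+o(1)$ by (7).

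Consider two prescribed tame balls with disjoint node sets. Their joint probability is at most $1+o(1)$ times the product of their probabilities, because the two events share only $N^{o(1)}$ absent edges. Pairs of intersecting balls are covered by (5).

The number of leaders therefore has variance at most $K+o(1)$. It is positive with probability at least $1-1/K-o(1)$. The same factorization and (7) show that whp no two leaders have local eigenvalues within $L^{-2}$ of each other, and no leader has $\Lambda_a\le x_N+L^{-2}$.

*Step 4: from local to global eigenvalues.* Work on $\mathcal G$. Let $b$ be a hub with $\Lambda_b>\sqrt\Delta$. In (6) for $b$ we have $\|A\|\le q\sqrt\Delta$, so $\Lambda_b^2\le\deg b+C\|A\mathbf s\|$. By Lemma 2(a),
$$\|A\mathbf s\|^2\le2\sum_{j\sim b}\deg j\le CL^{3/2}.$$
Hence $b$ is a candidate. On the events of Steps 1 and 3, the leader $a$ with the largest local eigenvalue thus satisfies
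$$\Lambda_a-L^{-2}\ge\max\Big\{\sqrt\Delta,\ \max_{b\ne a\text{ hub}}\Lambda_b\Big\}.\tag{8}$$

Now add any set $\mathcal H$ of hubs back to $S^\circ$, and let $B$ be the block of edges joining $S^\circ$ to $\mathcal H$. Its columns are orthogonal, so $\|B\|^2\le\Delta+5$. Put
$$z=\max\Big\{\sqrt\Delta,\ \max_{b\in\mathcal H}\Lambda_b\Big\}+L^{-10}.$$
The resulting graph has largest eigenvalue below $z$ provided the Schur complement
$$zI-\sum_{n\ge0}z^{-n-1}B^T(S^\circ)^nB$$
is positive definite. The terms with $n<R$ are diagonal, since hubs are far apart. By (6), they contribute at most $\Lambda_b$ to the entry at $b$. The remaining terms have total norm at most $C\sqrt\Delta\,q^R<L^{-10}$. So the complement is positive definite.

Apply this with $\mathcal H$ equal to all hubs, and to all hubs except $a$. Together with (8) and $\lambda\ge\Lambda_a$, this gives $\mathcal G_a$. ∎

### 4.2 Counting paths

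In this subsection and the next, we fix a node $a$ and condition on a ball $\mathcal B_a=\mathcal B$ that makes it a leader. We drop the subscripts of $\Lambda_a$ and $\Gamma_a$. Edges between nodes at distance at least $R$ from $a$ are called *free*. They remain independent, with their original probabilities. All estimates are uniform in $a$, in $\mathcal B$ and in the target node $i\notin\mathcal B$, with constants independent of $K$.

We fix $k_*=k_*(N)$ such that
$$m_{k_*-1}\to0,\qquad m_{k_*}\ge c.$$
If $\chi_N\to\infty$, take the least $k$ with $m_k\ge1$; then $m_{k_*}\to\infty$. If $\chi_N$ is bounded, take the minimizer in Definition 1; then $m_{k_*}\asymp1$. Since $d\le C\sqrt\Delta$, Lemma 1(a) and tameness give
$$k_*\sim\frac L{\log d},\qquad k_*d\le C\Delta^{3/2},\qquad m_k\asymp\frac{|\Gamma|\ell^{k-R}}N\quad(k\le L^2).\tag{9}$$

A path $\gamma=(\gamma_0,\dots,\gamma_k)$ from $a$ to $i$ is *regular* if its first $R$ edges lie in $\mathcal B$ and $\gamma_t\notin\mathcal B$ for all $t>R$. We write $\Pr[\gamma]$ for the probability that it is present.

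**Lemma 4 (Path counts).**

(a) *The expected number of paths of length $k$ from $a$ to $i$ is at most $\ell^k(1+N^{-1/2})^k$. For $k\le L^2$ it is at most $Cm_k$, and irregular paths contribute at most $N^{-1/2}m_k$.*

(b) *Let $\gamma$ be a regular path of length $k\le L^2$, with any endpoint. Then $\sum_{\gamma'}\Pr[\gamma'\mid\gamma]\le Cm_k/\ell$. The sum runs over regular paths $\gamma'\ne\gamma$ of length $k$ that end at $i$ and share a free edge with $\gamma$.*

*Proof.* By Lemma 1(b), a run of $n\ge1$ free edges between prescribed ends contributes at most $C\ell^n/N$.

(a) A path consists of $t\ge1$ runs of free edges with no interior node in $\mathcal B$, joined by possibly trivial paths of the tree $\mathcal B$. All ends of the runs except $i$ lie in $\Gamma$, and they determine the tree paths. The run lengths can be chosen in at most $\binom kt$ ways. So paths with $t$ runs contribute at most
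$$\ell^k\binom kt\big(C|\Gamma|^2/N\big)^t.$$
Regular paths are those with $t=1$, and they contribute at most $C|\Gamma|\ell^{k-R}/N$. Sum over $t$, using $|\Gamma|=N^{o(1)}$.

(b) Put $n=k-R$. Split the free part of $\gamma'$ into $t\ge1$ maximal runs of edges not in $\gamma$, and subpaths of $\gamma$.

If $t=1$, the run is preceded by $s$ and followed by $s'$ free edges of $\gamma$, with $s+s'\ge1$. Its last node has at most two possible positions. Its first node is determined if $s\ge1$ and has $|\Gamma|$ positions if $s=0$. Summing $C\ell^{n-s-s'}/N$ over these choices gives at most $C|\Gamma|\ell^{n-1}/N$.

If $t\ge2$, all ends of runs except the two outermost lie on $\gamma$. Choosing ends and lengths gives a total of at most $|\Gamma|\ell^n\sum_{t\ge2}(Cn^3/N)^t$, which is smaller. ∎

We next define deterministic weights that will approximate the true ones. With $d_j=\sum_lp_{jl}$, put
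$$\psi_j=\frac{1+d_j}{\Lambda^2}+\frac{d_j^2/2+\sum_lp_{jl}d_l}{\Lambda^4},\qquad\tilde w(\gamma)=\Lambda^{-k}\exp\Big(\sum_{t>R}\psi_{\gamma_t}\Big).$$
Then $0\le\psi_j\le Cd/\Delta$. These small terms must be kept, because they accumulate over $k_*$ steps. Let $X_k(i)$ be the sum of $\tilde w(\gamma)$ over the present regular paths of length $k$ ending at $i$.

**Lemma 5 (Weighted counts).** *There are numbers $\sigma_k$, independent of $i$, such that for $k_*\le k\le L^2$,*
$$\mathbb EX_k(i)=(1+o(1))\sigma_k\phi_i,\qquad cm_k\Lambda^{-k}\le\sigma_k\le q^{k-k_*}\sigma_{k_*}.\tag{10}$$
*For $k_*\le k\le2k_*$, summing over regular paths of length $k$ ending at $i$,*
$$\sum_\gamma\Pr[\gamma]\tilde w(\gamma)^2\le\frac{C\sigma_k^2}{m_k},\qquad\operatorname{Var}X_k(i)\le C\sigma_k^2\Big(\frac1{m_k}+\frac1\ell\Big).\tag{11}$$

*Proof.* For $s=0,1,2$, let $P_s=(e^{s\psi_j/2}p_{jl}e^{s\psi_l/2})_{j,l}$ and $\ell_s=\lambda(P_s)$. Since $P_s=(1+o(1))P$ entrywise, the proof of Lemma 1(b) applies to $P_s$. Comparing the resulting formulas at a large fixed power shows that the Perron vector of $P_s$ is $(1+o(1))\phi$ entrywise.

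Put $n=k-R$. Among the walks of length $n$ from $\Gamma$ to $i$, those that repeat a node or return to $\mathcal B$ carry a fraction $O(n(n+|\mathcal B|)/N)$ of the total $P_s$-weight. Hence
$$\sum_\gamma\Pr[\gamma]\tilde w(\gamma)^s=(1+o(1))\,\Lambda^{-sk}\ell_s^{\,n}\,\frac{\phi_i}N\sum_{x\in\Gamma}\phi_x.\tag{12}$$
Define $\sigma_k=\Lambda^{-k}\ell_1^{\,n}N^{-1}\sum_{x\in\Gamma}\phi_x$. Then (10) follows from $\ell\le\ell_1\le q\Lambda$.

The eigenvalue $\ell$ of $P$ is separated from the rest of the spectrum by $c\ell$. Second-order perturbation theory therefore gives
$$\ell_s/\ell=1+\frac sN\sum_j\phi_j^2\psi_j+O(d^2/\Delta^2).$$
By (9), $(\ell_0\ell_2/\ell_1^2)^n\le\exp(Cnd^2/\Delta^2)\le C$ for $k\le2k_*$. With (12), this proves the first bound in (11).

Only paths sharing a free edge are correlated. The second bound thus follows from Lemma 4(b) and $2\tilde w(\gamma)\tilde w(\gamma')\le\tilde w(\gamma)^2+\tilde w(\gamma')^2$. ∎

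### 4.3 Expansion of the eigenvector

On $\mathcal G_a$, the eigenvalue $\lambda$ is simple by interlacing. Its eigenvector $v$ can be normalized by $v_a=1$. Since $\lambda>\lambda(S^{(a)})$, the entry $v_i$ is the sum of $\lambda^{-\text{length}}$ over all walks from $a$ to $i$ that never return to $a$.

For $a\in\mathcal T$ and $j\notin\mathcal T$, define
$$g(j;\mathcal T)=\big[(I-S^{(\mathcal T)}/\lambda)^{-1}\big]_{jj}.$$
On $\mathcal G_a$ we have $1\le g\le L^4$. Grouping walks by their loop erasure gives the classical expansion over paths (see [16, Ch. 9]):
$$v_i=\sum_{\gamma:a\to i}w(\gamma),\qquad w(\gamma)=\lambda^{-k}\prod_{t=1}^kg(\gamma_t;\{\gamma_0,\dots,\gamma_{t-1}\}).\tag{13}$$

**Lemma 6 (True weights).** *There are a constant $C_1$ and a sequence $\varepsilon_N\to0$ such that the following hold.*

(a) *On $\mathcal G_a$, every present path from $a$ of length $k\ge k_*$ satisfies*
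$$w(\gamma)\le\Lambda^{-k}\exp\big(C_1\sqrt\Delta+\varepsilon_N(k-k_*)\big).$$

(b) *For regular $\gamma$ of length $k_*\le k\le L^2$,*
$$\mathbb E\big[1_{\mathcal G_a}\,|w(\gamma)/\tilde w(\gamma)-1|\ \big|\ \gamma\text{ present}\big]\le Ce^{\varepsilon_N(k-k_*)}.$$
*The left side tends to zero uniformly over $k\le2k_*$.*

*Proof.* Work on $\mathcal G_a$. Suppose that no hub outside $\mathcal T$ lies within distance $R$ of $j$. Let $A$ be $S^\circ$ with $\mathcal T$ deleted, and let $B$ be the block joining it to the hubs outside $\mathcal T$.

Split each closed walk at $j$ that visits a hub at its first and last such visits. These walks contribute $y^T(I-S^{(\mathcal T)}/\lambda)^{-1}y$ to $g(j;\mathcal T)$, where
$$y=\sum_{n\ge R}\lambda^{-n-1}B^TA^ne_j,\qquad\|y\|\le Cq^R.$$
Also $(A^n)_{jj}\le(q\lambda)^{n-2s}(A^{2s})_{jj}$ for $n\ge2s$. Therefore
$$g(j;\mathcal T)=\sum_{n<2s}\frac{(A^n)_{jj}}{\lambda^n}+O\Big(\frac{(A^{2s})_{jj}}{\lambda^{2s}}\Big)+O(L^{-10}).\tag{14}$$

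*Proof of (a).* By Cramer's rule, the product in (13) equals
$$\det(I-S^{(\gamma)}/\lambda)\big/\det(I-S^{(a)}/\lambda).$$
It thus depends only on the set of deleted nodes, not on their order. Since $g\ge1$, it increases with that set.

Add to the set all hubs within distance $R$ of $\gamma$, and delete them first. There are at most $1+2k/\rho$ of them, and each contributes a factor at most $L^4$. For the remaining nodes, use (14) with $s=1$ and the bound on degree sums in Lemma 2(a). This gives
$$\log(\lambda^kw(\gamma))\le4(1+2k/\rho)\log L+C(dk+L)/\Delta.$$
The coefficient of $k$ tends to zero. At $k=k_*$ the right side is $O(\sqrt\Delta)$ by (9). Since $\lambda\ge\Lambda$, this proves (a).

*Proof of (b).* Starting from $\gamma_R,\dots,\gamma_k$, explore the free edges not on $\gamma$ breadth-first, revealing all such edges at nodes of depth at most $R$. Stop if a node has more than $C_0\sqrt\Delta$ new neighbors. Stop also if a new edge leads to $\mathcal B$, to $\gamma$, or to a node already found. Call $\gamma$ *clean* if no stop occurs.

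For a sufficiently large constant $C_0$, the probability of a stop is at most
$$L^{R+4}\big(e^{-C_0\sqrt\Delta}+N^{-1/2}\big)\le e^{-2C_1\sqrt\Delta}.$$
By (a) and $\tilde w\ge\Lambda^{-k}$, this event contributes $o(1)e^{\varepsilon_N(k-k_*)}$ to the expectation.

Suppose now that $\gamma$ is clean. The nodes $\gamma_1,\dots,\gamma_{2R}$ have degree at most $L^{0.9}$ and are far from all hubs other than $a$. By (14) with $s=1$, their factors in (13) multiply to $1+o(1)$. The same holds for their factors $e^{\psi}$ in $\tilde w$.

For $t>2R$, the radius-$R$ neighborhood of $\gamma_t$ is a tree with degrees at most $C\lambda$. Delete $\gamma_0,\dots,\gamma_{t-1}$, and let $D_t$ and $E_t$ count the children and grandchildren of $\gamma_t$. At $j=\gamma_t$, the odd terms in (14) with $s=3$ vanish, and
$$(A^2)_{jj}=D_t,\qquad(A^4)_{jj}=D_t^2+E_t\le C\lambda D_t,\qquad(A^6)_{jj}\le C\lambda^2D_t.$$
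Taking logarithms and using $|\lambda-\Lambda|\le L^{-10}$, we obtain
$$\log\frac{w(\gamma)}{\tilde w(\gamma)}=o(1)+\sum_{t>2R}\Big[\frac{D_t}{\Lambda^2}+\frac{D_t^2/2+E_t+O(D_t)}{\Lambda^4}-\psi_{\gamma_t}\Big].\tag{15}$$

Let $\xi_t$ and $\zeta_t$ count the paths of lengths one and two from $\gamma_t$ whose other nodes avoid $\gamma\cup\mathcal B$. These variables are defined whether or not $\gamma$ is clean. For clean $\gamma$,
$$D_t=\xi_t+1_{t<k},\qquad E_t=\zeta_t+D_{t+1},\qquad D_{k+1}:=0.$$
The $\xi_t$ are independent sums of independent indicators, with means between $d_{\gamma_t}-N^{-1/2}$ and $d_{\gamma_t}$. Each $\zeta_t$ has mean $\sum_lp_{\gamma_tl}d_l+O(N^{-1/2})$ and variance $O(d^3)$.

Substitute these variables in (15). The terms of order $\Lambda^{-2}$ sum to $\Lambda^{-2}\sum_t(\xi_t-\mathbb E\xi_t)+o(1)$, whose variance is at most $kd/\Delta^2$. The terms of order $\Lambda^{-4}$ have total expected absolute value at most $Ckd^{3/2}/\Delta^2$. By (9), both bounds tend to zero for $k\le2k_*$. So $w/\tilde w\to1$ in probability on the event that $\mathcal G_a$ holds and $\gamma$ is clean.

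For every $k\le L^2$, (15) also gives, on that event,
$$\log\frac w{\tilde w}\le o(1)+\sum_{t>2R}\Big[(\Lambda^{-2}+C\Lambda^{-3})(1+\xi_t)-\Lambda^{-2}(1+d_{\gamma_t})\Big].$$
We have $\mathbb Ee^{x\xi_t}\le\exp(d_{\gamma_t}(e^x-1))$ for $x\ge0$. The second moment of $w/\tilde w$ on that event is therefore at most $2\exp(Ckd/\Lambda^3)$. By (9), this is at most $Ce^{\varepsilon_N(k-k_*)}$. This proves the stated bound. For $k\le2k_*$ the second moment is bounded, so the convergence also holds in mean. ∎

### 4.4 Proof of Proposition 2

*Proof of (a).* Let $a$ be a leader for which $\mathcal G_a$ holds, and let $y$ be the unit Perron vector of $\mathcal B_a$. Then $y^TSy\ge\lambda-L^{-10}$, while $\lambda_2(S)\le\lambda-L^{-3}$ by interlacing. Hence $\|\hat c^{\rm e}/\sqrt N-y\|\to0$.

The vector $y$ is supported on $N^{o(1)}$ nodes, and $c^{\rm e}$ is bounded. So $\hat c^{\rm e}$ and $c^{\rm e}(u)$ are asymptotically orthogonal. Now use Lemma 3 and let $K\to\infty$.

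*The value at a typical node.* Return to the conditioning of Section 4.2. Put
$$\sigma=\sigma_{k_*},\qquad Y_i=X_{k_*}(i)/\sigma,\qquad b=\sum_{k_*<k\le L^2}\sigma_k/\sigma\le C.$$
We claim that, for every $\varepsilon>0$,
$$\Pr\big[\mathcal G_a,\ |v_i/\sigma-Y_i-b\phi_i|>\varepsilon\big]\to0.\tag{16}$$
Split the sum (13) into four parts, with all expectations of true weights restricted to $\mathcal G_a$.

- Paths of length $k<k_*$ exist with probability at most $Cm_{k_*-1}\to0$, by Lemma 4(a).
- Paths of length $k>L^2$ have expected total weight at most $e^{-cL^2}$, by Lemmas 4(a) and 6(a) and $\ell\le q\Lambda$. This is $o(\sigma)$, since $\sigma\ge c\Lambda^{-k_*}\ge e^{-L\log L}$.
- Irregular paths with $k_*\le k\le L^2$ have expected total weight at most $CN^{-1/2}e^{C_1\sqrt\Delta}\sigma=o(\sigma)$, by the same lemmas and (10).
- For regular paths with $k_*\le k\le L^2$, replacing $w$ by $\tilde w$ causes an expected absolute error $o(\sigma)$, by Lemma 6(b) and the geometric decay in (10).

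For $k>k_*$ we have $m_k\to\infty$. By (10) and (11), $\sum_{k_*<k\le L^2}X_k(i)/\sigma-b\phi_i$ therefore tends to zero in mean. This proves (16).

*Removing the conditioning.* Suppose an event $\mathcal F$ satisfies $\Pr[\mathcal G_a\cap\mathcal F\mid\mathcal B_a=\mathcal B]\to0$, uniformly over nodes $a$ and leader balls $\mathcal B$. Summing over $a$ and $\mathcal B$, Lemma 3 gives
$$\Pr[\mathcal F]\le1/K+o(1)+(K+o(1))\cdot o(1).$$
Since $K$ is arbitrary, $\Pr[\mathcal F]\to0$. It thus suffices to prove (b) and (c) conditionally, on $\mathcal G_a$.

*Proof of (b).* Here $m_{k_*}\to\infty$, so $Y_i-\phi_i\to0$ in probability by Lemma 5. By (16) and Markov's inequality,
$$\frac{v_i}{\sigma(1+b)}=\phi_i+o(1)$$
at all but $o(N)$ nodes. Lemma 1(a) now gives $\mathrm{err}_N\to0$.

*Proof of (c).* Here $m_{k_*}\asymp1$. Summing over regular paths of length $k_*$ ending at $i$, Lemmas 4 and 5 give
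$$\sum_\gamma\Pr[\gamma]\le C,\qquad\sum_\gamma\Pr[\gamma]\tilde w(\gamma)\ge c\sigma,\qquad\sum_\gamma\Pr[\gamma]\tilde w(\gamma)^2\le C\sigma^2.$$
For a small constant $c_2$, the paths with $\tilde w\ge c_2\sigma$ carry at least half of the middle sum. By Cauchy–Schwarz, their expected number is bounded below by a positive constant.

Apply (F3) to the regular paths of length $k_*$ ending at either of two given nodes. Two paths are declared neighbors if they share a free edge. Lemma 4(b) gives $b_2\le C/\ell$. Also $b_1\le b_2+Cd/N$, since the indicators are positively correlated. The indicators are thus asymptotically independent Poisson variables.

Fix $M$. It follows that the events $\{Y_i=0\}$ and $\{Y_i\ge M\}$ have probabilities bounded below, and that they are asymptotically pairwise independent across nodes. Apply Chebyshev's inequality and (16). Any prescribed set containing a positive fraction of the nodes then contains, whp, two groups of linear size: one with $v_i/\sigma\le C_2$ and one with $v_i/\sigma\ge M-1$. The constant $C_2$ does not depend on $M$.

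Choose $M-1>3C_2/\eta^2$, and recall that $\eta\le c^{\rm e}\le1/\eta$. No rescaling can bring a node from each group within $\eta/2$ of its graphon value. So every rescaling errs by at least $\eta/2$ on one entire group, and $\mathrm{err}_N\ge c$.

If $c^{\rm e}$ is nonconstant, choose $y_1<y_2$ such that $\{c^{\rm e}\le y_1\}$ and $\{c^{\rm e}\ge y_2\}$ both have positive measure. Take the first group among the nodes with $c^{\rm e}(u_i)\ge y_2$, and the second among those with $c^{\rm e}(u_j)\le y_1$. Every pair with one node in each group is misordered, so $\tau_N\ge c$. ∎

## 5 Discussion and Future Work

For primitive graphons, convergence in norm and convergence of rankings obey different conditions. The first stops at $\lambda_1d\sim\sqrt{2\log N/\log\log N}$. The second continues to arbitrarily slowly growing degrees. It is interrupted only when $N\log\log N/\log N$ is within a bounded factor of a power of $\lambda_1d$.

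Theorem 2 concerns all but a vanishing fraction of the nodes. It gives no guarantee for the very top of the ranking, which in the localized phase is headed by the hub. It is also purely asymptotic, and we have not derived a rate in terms of $d$ and $\chi_N$. All our results use stochastic latent variables and convergence in probability.

Two extensions remain open. The first is to graphons that are not primitive, such as those whose degree function approaches zero. The second is to determine the limit of the ranking error at resonance, for which (16) provides a starting point.

## Appendix A: Omitted proofs

### Proof of Lemma 1

Let $f$ be a nonnegative eigenfunction for $\lambda_1$. Then $\lambda_1^{n_0}f=\mathbb W^{n_0}f$ lies between $\eta\int f$ and $\int f$. This gives $\eta\le c^{\rm e}\le1/\eta$. If $f$ is any eigenfunction for $\lambda_1$, then so is $|f|$, and $|f|-f$ is either zero or everywhere positive. All such eigenfunctions therefore have constant sign, and $\lambda_1$ is simple.

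Given $u_i$ and $u_j$, the quantity $N(P^{n_0})_{ij}/d^{n_0}$ has mean at least $\eta-O(1/N)$. It changes by $O(1/N)$ when any other latent variable changes. The bounded differences inequality and a union bound give the first claim of (b). Hence $\ell\asymp d$ and $\phi_i\asymp1$.

The Markov kernel $Q_{ij}=p_{ij}\phi_j/(\ell\phi_i)$ is reversible with respect to $\pi_j=\phi_j^2/N$. It satisfies $Q_{ij}\le C\pi_j$ and $(Q^{n_0})_{ij}\ge c\pi_j$. Doeblin's theorem gives
$$|(Q^n)_{ij}-\pi_j|\le\sum_x|(Q^{n-1})_{ix}-\pi_x|\,Q_{xj}\le Ce^{-cn}\pi_j.$$
This proves the rest of (b). The Poincaré inequality for $Q$, applied to the indicator of $\mathcal U$, gives (c).

By Hoeffding's inequality, whp $Pc^{\rm e}(u)=(1+O(N^{-1/3}))\lambda_1d\,c^{\rm e}(u)$ entrywise. Multiplying by $\phi^T$ gives the estimate for $\ell$. Iterating $\lceil L\rceil$ times and using (b) shows that $c^{\rm e}(u)$ is proportional to $\phi$ up to entrywise factors $1+o(1)$. Since $\|c^{\rm e}(u)\|_N\to1$, this proves (a). ∎

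### Proof of Lemma 2

(a) The degree bound follows from the Chernoff bound and a union bound. The expected number of copies of $K_{2,3}$ is at most $d^6/N\to0$, which bounds the number of common neighbors.

The expected number of trees on $s$ nodes is at most $N(ed)^s$. Given such a tree, more than $8ds+2L$ further edges meet it with probability at most $e^{-8ds}N^{-2}$. The sum of these products over $s$ tends to zero. So whp every connected set of size $s$ has degree sum at most $2(s+8ds+2L)\le18ds+4L$.

(b) Call a node *heavy* if its degree exceeds $L^{0.7}$. Each node is heavy with probability at most $e^{-L^{0.7}}$. So whp there are at most $Ne^{-L^{0.7}/2}$ heavy nodes, and (F1) applies.

(c) Suppose $t$ heavy nodes lie within distance two of some node. They belong to a connected set of size at most $2t+1$. By (a), $tL^{0.7}\le18d(2t+1)+4L$, so $t\le5L^{0.3}$.

Let $S_1=S-S_0$, restricted to the nodes of degree at most $x$. Its block between heavy nodes has norm at most $5L^{0.3}$. Let $B$ be its block between the other nodes and the heavy ones. The matrix $B^TB$, indexed by heavy nodes, has diagonal entries at most $x$. Its off-diagonal row sums are at most $10L^{0.3}$, by the bound on common neighbors. Hence $\|S_1\|\le\sqrt x+CL^{0.3}$.

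The matrix $S_1$ is supported on the set $\mathcal U$ of heavy nodes and their neighbors, and $|\mathcal U|\le(L+1)Ne^{-L^{0.7}/2}$. Setting the rows and columns of $P$ in $\mathcal U$ to zero changes it by at most $d\sqrt{2|\mathcal U|/N}=o(1)$ in norm. Thus $A$ is within $CL^{0.35}$ in norm of the direct sum of $S_1$ and a principal submatrix of $P$. Weyl's inequality and interlacing give both bounds. ∎

## References

[1] M. Avella-Medina, F. Parise, M. T. Schaub and S. Segarra, "Centrality measures for graphons: Accounting for uncertainty in networks," *IEEE Trans. Netw. Sci. Eng.*, vol. 7, 2020. arXiv:1707.09350.

[2] K. Dasaratha, "Distributions of centrality on networks," *Games Econ. Behav.*, vol. 122, 2020.

[3] B. Bhattacharya, A. Chakrabarty and R. S. Hazra, "The generalized friendship paradox for eigenvectors," arXiv:2607.19549, 2026.

[4] Y. Cai, "Linear regression with centrality measures," arXiv:2210.10024, version of March 2026.

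[5] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combin. Probab. Comput.*, vol. 12, 2003.

[6] F. Benaych-Georges, C. Bordenave and A. Knowles, "Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs," *Ann. Probab.*, vol. 47, 2019.

[7] J. Alt, R. Ducatez and A. Knowles, "Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs," *Ann. Probab.*, vol. 51, 2023.

[8] E. Hiesmayr and T. McKenzie, "The spectral edge of constant degree Erdős–Rényi graphs," arXiv:2309.11007, 2023.

[9] T. Martin, X. Zhang and M. E. J. Newman, "Localization and centrality in networks," *Phys. Rev. E*, vol. 90, 2014.

[10] G. Exarchakos, R. van der Hofstad, O. Nagy and M. Pandey, "Bringing order to network centrality measures," arXiv:2601.16236, 2026.

[11] R. van der Hofstad, G. Hooghiemstra and P. Van Mieghem, "Distances in random graphs with finite variance degrees," *Random Struct. Algorithms*, vol. 27, 2005.

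[12] V. D. Blondel, J.-L. Guillaume, J. M. Hendrickx and R. M. Jungers, "Distance distribution in random graphs and application to network exploration," *Phys. Rev. E*, vol. 76, 2007.

[13] C. M. Le, E. Levina and R. Vershynin, "Concentration and regularization of random graphs," *Random Struct. Algorithms*, vol. 51, 2017.

[14] V. Koltchinskii and E. Giné, "Random matrix approximation of spectra of integral operators," *Bernoulli*, vol. 6, 2000.

[15] R. Arratia, L. Goldstein and L. Gordon, "Two moments suffice for Poisson approximations: the Chen–Stein method," *Ann. Probab.*, vol. 17, 1989.

[16] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge University Press, 2010.
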